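\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ESPREV}{\textnormal{\textsc{EspRev}}}
\newcommand{\ASPREV}{\textnormal{\textsc{AspRev}}}
\newcommand{\OPT}{\textnormal{\textsc{MyeRev}}}
\newcommand{\asp}{\textnormal{ASP}}
\newcommand{\esp}{\textnormal{ESP}}
\newcommand{\spm}{\textnormal{SPM}}

\begin{document}
\title{The Tight Approximation Factor of Personalized Reserves\\ for I.I.D.\ Regular Buyers in Downward-Closed Environments}
\author{Claude}
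\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of the optimal revenue (\OPT) can a seller collect by giving each of $n$ buyers a reserve price and then maximizing welfare? With eager personalized reserves (\esp), a constant fraction is known for a single item and for matroids. In general downward-closed environments, constant fractions are known under hazard rate assumptions, but the power of the best reserves has been unknown even for i.i.d.\ regular buyers. We determine it. For i.i.d.\ regular buyers in downward-closed environments, the worst-case fraction of \OPT\ earned by \esp\ is $\Theta((\log\log n)^2/\log n)$. In particular, no rule for setting reserves gives a constant approximation. In the same setting an anonymous reserve earns $\Theta(1/\log n)$ in the worst case, and sequential posted prices earn $O(\log\log n/\log n)$, so the guarantee of \esp\ exceeds both by an unbounded factor. The advantage over posted prices depends on regularity: for arbitrary i.i.d.\ or independent distributions, the factor of \esp\ lies between $\Omega(1/\log n)$ and $O(\log\log n/\log n)$.
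\end{abstract}

\section{Introduction}
Reserve prices are the usual way to make an efficient auction earn more. A seller faces $n$ buyers with independent values and may serve any set in a downward-closed family $\cF$. She removes the buyers who bid below their reserves and serves a feasible set of survivors of maximum total value. Each winner pays the larger of his reserve and his VCG payment among the survivors. For one item this is the eager second price auction. We keep the name \esp\ for every $\cF$, and write \asp\ when all reserves are equal. \citet{HR09} asked when such mechanisms approximate the revenue \OPT\ of the optimal auction of \citet{M81}. The known answers depend on $\cF$:
\begin{itemize}
\item for a single item and i.i.d.\ buyers, \asp\ is optimal if the distribution is regular; without regularity, \esp\ earns at least a $0.745$ fraction of \OPT\ \citep{CHMS10,CFHOV17}, and \citet{MS19} show that it can earn less than $0.778$;
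\item for matroids, \esp\ earns half of \OPT, as shown by \citet{HR09} for regular distributions and by \citet{CHMS10} for all distributions;
\item for downward-closed families, monopoly reserves earn half of \OPT\ under monotone hazard rates \citep{HR09}, and a constant fraction under a relaxation of that condition \citep{FJ24}.
\end{itemize}

For regular buyers in downward-closed environments, the negative results that we know of concern restricted reserves: monopoly reserves and common reserves can lose more than a constant factor (see \citealp{HR09}, and \citealp[Chapter~4]{H13}). These results do not bound the revenue of the best personalized reserves. A seller who personalizes can shut out any group of buyers that would mislead the welfare maximizer, and can give each remaining buyer the price suited to his role. Could this be enough for a constant approximation?

\paragraph{Our result.} It is not enough, and we find exactly how much it achieves. Over all downward-closed environments with at most $n$ i.i.d.\ regular buyers,
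\[
\inf\frac{\ESPREV}{\OPT}=\Theta\Big(\frac{(\log\log n)^2}{\log n}\Big),
\]
where \ESPREV\ is the revenue under the best reserves. The upper bound is Theorem~\ref{thm:upper} and the lower bound is Theorem~\ref{thm:lower}. The lower bound needs only a crude form of personalization, in which some buyers are excluded and the rest face a common reserve. It is an existence result, and we do not address how to compute the reserves.

\paragraph{Near tightness without regularity.} A variant of our example, with i.i.d.\ irregular buyers, limits \esp\ to an $O(\log\log n/\log n)$ fraction (Theorem~\ref{thm:irregular}). Regularity is therefore needed in Theorem~\ref{thm:lower}. A standard argument shows that \esp\ earns an $\Omega(1/\log n)$ fraction for all independent distributions (Proposition~\ref{prop:log}). Closing this last $\log\log n$ gap is open.

\paragraph{\esp\ vs \spm: discrimination and simultaneity.} A sequential posted price mechanism (\spm) makes each buyer at most one irrevocable offer. We allow both its order and its prices to be adaptive. \citet{MS19} observe that \spm\ can discriminate among buyers but, unlike \esp, cannot compare them simultaneously, and they ask whether the guarantees of the two differ. Their question concerns a single item, about which we prove nothing new. For i.i.d.\ regular buyers in downward-closed environments, the three worst-case factors are all different:
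\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
\asp\ (simultaneity) & \spm\ (discrimination) & \esp\ (both)\\ \hline
$\Theta(1/\log n)$ & $\Theta(\log\log n/\log n)$ & $\Theta((\log\log n)^2/\log n)$
\end{tabular}
\end{center}
The first entry follows from Propositions~\ref{prop:asp} and~\ref{prop:log}. The second is due to earlier work. Its upper bound is the example of \citet{BIK07} and \citet{CHMS10}, which we restate with a regular distribution. For its lower bound, \citet[Theorem~6.1]{Z26} shows that under any downward-closed constraint, an online rule that chooses its order collects an $\Omega(\log\log n/\log n)$ fraction of the offline optimum of independent nonnegative rewards. Applied to the positive parts of the virtual values, this gives an \spm.

\paragraph{Techniques and their sources.} Our example lures the welfare maximizer with equal-revenue tails, an idea from the examples of \citet{HR09} and \citet{H13}. It also lets the buyers chosen at high values determine which buyers are available at low values. \citet{RS26} and \citet{Z26} use layered encodings of this kind against online algorithms. An \esp\ sees all bids at once, so we need a different obstruction. We use nested random blocks to defeat personalization, and a dyadic family of lures to defeat the reserves that remain.

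The main tool for the lower bound is Lemma~\ref{lem:absorb}. It finds a set of buyers within which the high values can be served essentially without displacing the low ones. Its proof uses a deletion--contraction inequality for exponential moments, a device that also appears in \citet{Z26}, and a concentration inequality of \citet{BLM00}.

\paragraph{Notation.} Values are nonnegative with finite means, and every singleton is feasible (other buyers can be deleted). \ESPREV\ and \ASPREV\ are suprema of expected revenue over reserves in $[0,\infty]$. Except in Section~\ref{sec:general}, buyer $i$ has value $v(Q_i)$, where the quantiles $Q_i$ are independent and uniform on $(0,1]$, and $v$ is continuous and strictly decreasing. The revenue curve is $R(q)=qv(q)$, with $R(0)=0$, and the virtual value is $\phi=R'$. The distribution is \emph{regular} if $R$ is concave. For a function $f$ of the quantile we write $f(S)=\sum_{i\in S}f(Q_i)$. We use two facts from \citet{M81}. If $R$ is concave or smooth, an \esp\ with winning set $S$ has expected revenue at most $\E\,\phi(S)$. If $R$ is concave, then $\OPT=\E\max_{S\in\cF}\phi(S)$.

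\section{Upper bound on ESP approximation factor}
The example has $K$ price levels, each worth a constant amount of revenue. The revenue of level $j$ must be collected from a block $B_j$ of buyers, which depends on who is served at higher prices. A seller can tailor her reserves to one block, but only by giving up the levels before it. After that block, all blocks contain the same mix of reserves.

\begin{example}\label{eg:main}
Let $K$ be a power of two, with $K\to\infty$, and let $M=K^{10}$. The construction depends on an exponent $\gamma\in\{1,2\}$, on positive integers $e_1,\dots,e_K$ with sum $O(K\log K)$, and on a collection of profiles, all specified below. For each \emph{level} $j\in[K]$ define
\[
k_1=M,\qquad m_j=k_jK^{e_j},\qquad k_{j+1}=Mm_j,\qquad N_j=M^{K-j+2}m_K,\qquad q_j=k_j/N_j .
\]
There are $n=N_1$ buyers. Their value and virtual value are $v=\sum_jf_j$ and $\phi=\sum_jg_j$, where
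\[
f_j(q)=\frac{1}{k_j}\Big(1+\frac q{q_j}\Big)^{-\gamma},\qquad g_j(q)=\frac{d}{dq}\big(qf_j(q)\big).
\]

A \emph{path} is a sequence $(I_1,\dots,I_K)$ in which $I_j\in[n]^{m_j}$ is a list of buyers, with repetitions allowed. Each path has \emph{blocks} $[n]=B_1\supset B_2\supset\dots\supset B_K$ with $|B_j|=N_j$. The block $B_{j+1}$ depends only on the prefix $(I_1,\dots,I_{j-1})$. The blocks are fixed in Lemma~\ref{lem:blocks}.

A \emph{profile} $x$ declares some levels \emph{open} and assigns to each open level an integer $x_j\in[1,e_j]$. A set is feasible if, for some path and some profile in the collection, it equals $\bigcup_jS_j$, where $S_j=\emptyset$ at closed levels and
\[
S_j\subseteq I_j\cap B_j,\qquad |S_j|\le k_jK^{x_j}\qquad\text{at open levels.}
\]

In the \emph{regular version}, $\gamma=1$ and $e_j=40\cdot2^{\nu(j)}$, where $2^{\nu(j)}$ is the largest power of two dividing $j$. For $j<K$ let $j^+=j+2^{\nu(j)}$. Then $j^+\le K$ and $e_{j^+}\ge2e_j$. There are $K+1$ profiles:
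\begin{itemize}
\item the \emph{plain} profile opens every level, with $x_j=1$;
\item for each $p\in[K]$, \emph{decoy} $p$ opens the levels $p,p^+,p^{++},\dots,K$, with $x_p=e_p$ and with $x_j=e_j/4$ at the other open levels.
\end{itemize}
In the \emph{irregular version}, $\gamma=2$ and $e_j=3$. The only profile opens every level, with $x_j=3$.
\end{example}

When $\gamma=1$, each $qf_j(q)$ is concave, so the distribution is indeed regular. In both versions $|g_j|\le f_j\le1/k_j$ and $q_{j+1}=M^2K^{e_j}q_j$. Also
\begin{equation}\label{eq:size}
\ln n=\Big(20K+10+\sum_je_j\Big)\ln K ,
\end{equation}
so $\ln(1+n)\le K^2$ for large $K$. Since $m_1+\dots+m_{j-1}\le2k_j/M$,
\begin{equation}\label{eq:count}
\text{there are at most }\exp(2k_j/K^8)\text{ prefixes of length }j-1 .
\end{equation}

A prefix of length $j-1$, where $1\le j<K$, determines both $B_j$ and $B_{j+1}$. Call it \emph{unbalanced} for a set $A\subseteq[n]$ if $|A\cap B_j|/N_j$ and $|A\cap B_{j+1}|/N_{j+1}$ differ by more than $K^{-5}$.

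\begin{lemma}\label{lem:blocks}
The blocks can be chosen so that every $A\subseteq[n]$ has fewer than $n$ unbalanced prefixes of each length.
\end{lemma}
\begin{proof}
For $j=1,\dots,K-1$ in turn, and independently for each prefix of length $j-1$, let $B_{j+1}$ be a uniformly random subset of $B_j$ of size $N_{j+1}$. Fix $A$ and $j$, and condition on all blocks of levels up to $j$. By Hoeffding's inequality for sampling without replacement, a given prefix is unbalanced with probability at most $2\exp(-2N_{j+1}K^{-10})\le2\exp(-2Mm_K)$. By \eqref{eq:count}, these probabilities sum to at most $1/8$. The events are independent, so the probability that at least $n$ of them occur is at most $8^{-n}$. There are fewer than $K2^n$ pairs $(A,j)$, and a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:mye}
In both versions of Example~\ref{eg:main}, $\OPT\ge K/9$ for large $K$.
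\end{lemma}
\begin{proof}
We give an \spm\ with this revenue. At stage $j$ the lists $I_1,\dots,I_{j-1}$ have been fixed, so $B_j$ and $B_{j+1}$ are known (take $B_{K+1}=\emptyset$). Offer the price $1/(4k_j)$ to the buyers of $B_j\setminus B_{j+1}$ until $k_j/2$ accept or none remain. Let $I_j$ be a list containing those who accept. The set served is feasible under the profile that opens all levels.

The buyers of stage $j$ have not been approached before. Each accepts with probability at least $q_j$, because $v(q_j)\ge1/(4k_j)$. There are $(1-1/M)k_j/q_j$ of them, so by a Chernoff bound the stage earns $1/8$ with probability $1-o(1)$.
\end{proof}

Now fix any reserves, and let $\tau_i$ be the probability that buyer $i$ clears his. Thus $i$ survives when $Q_i\le\tau_i$. Put $t_{ij}=\tau_i/q_j$ and $\Psi(t)=\int_0^t(1+s)^{-\gamma}ds$, so that
\begin{equation}\label{eq:means}
N_j\int_0^{tq_j}f_j=\Psi(t),\qquad N_j\int_0^{tq_j}g_j=\frac{t}{(1+t)^\gamma}.
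\end{equation}
Note that $\Psi(1/q_j)\le\ln(1+n)\le K^2$. Given a path and $y\in\{0,1,\dots,e_j+2,\infty\}$, define
\[
V_j(y)=\{i\in B_j:\ Q_i\le\min(\tau_i,q_jK^y)\}.
\]
In the rest of this section, all $o(1)$ terms are uniform in the reserves.

\begin{lemma}\label{lem:structure}
In both versions, the following holds with probability at least $1-e^{-K^3}$. Let $S=\bigcup_jS_j$ be the set served by \esp, together with a path and a profile that make it feasible. There is a level $b\ge2$ with the properties below, where $\langle\cdot\rangle$ denotes the average over $i\in B_b$ and $u_j(y)=\langle\Psi(\min(t_{ij},K^y))\rangle$.
\begin{enumerate}
\item[(i)] $v(S)=\sum_{j\ge b-1}f_j(S_j)+o(1)$ and $\phi(S)=\sum_{j\ge b-1}g_j(S_j)+o(1)$.
\item[(ii)] For all $j$ and $y$, $f_j(V_j(y))\le\Psi(K^y)+K^{-2}$ and $g_j(V_j(\infty))\le1+K^{-2}$. If $j\ge b$, then
\[
f_j(V_j(y))=u_j(y)+O(K^{-2}),\qquad g_j(V_j(\infty))=\Big\langle\frac{t_{ij}}{(1+t_{ij})^\gamma}\Big\rangle+O(K^{-2}).
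\]
\item[(iii)] For every profile $x'$ in the collection, $v(S)\ge\sum_ju_j(x'_j-1)-o(1)$, where the sum is over the levels $j\ge b$ open in $x'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a nonempty prefix \emph{planned} if it is unbalanced for a set of the form $\{i:\tau_i\ge t\}$. There are at most $n$ nonempty sets of this form. By Lemma~\ref{lem:blocks} there are at most $Kn^2$ planned prefixes, and they do not depend on the values.

We first show that, with the stated probability, the following hold for all paths, $j$ and $y$:
\begin{enumerate}
\item[(a)] $f_j(V_j(y))$ and $g_j(V_j(y))$ are within $K^{-2}$ of their expectations for that fixed path;
\item[(b)] $f_j(B_{j+1})\le2K^{-2}$;
\item[(c)] $|V_j(y)|\le2k_jK^y$;
\item[(d)] the set of buyers listed in any one planned prefix has total value at most $K^{-2}$.
\end{enumerate}
For a fixed path, the sums in (a) and (b) have independent terms of absolute value at most $1/k_j$, and variance at most $K^2/k_j$. The sum in (b) has mean at most $K^2/M$. By Bernstein's inequality, each of these conditions fails with probability at most $2\exp(-k_j/(3K^6))$. By a Chernoff bound, (c) fails with probability at most $\exp(-k_j/3)$. All three conditions depend on the path only through its prefix of length $j-1$. By \eqref{eq:count} and $k_j\ge K^{10}$, their total failure probability is $\exp(-\Omega(K^4))$.

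A prefix lists at most $2m_K$ buyers. Each has value at most $2/M$ and mean value at most $2K^2/N_K$, so their total has mean at most $4K^2/M^2$. By a Chernoff bound it exceeds $K^{-2}$ with probability $\exp(-\Omega(K^8))$. Since $Kn^2=\exp(O(K^2))$, this handles (d).

Assume (a)--(d). Let $h\le K-2$ be the length of the longest planned prefix of the path of $S$, with $h=0$ if there is none. Set $b=h+2$.

For (i), a buyer in $S\setminus S_j$ is either among the at most $2k_j/M$ buyers listed before level $j$, or is in $B_{j+1}$. So (b) gives $\sum_jf_j(S\setminus S_j)=O(1/K)$. By (d), $\sum_{j\le h}f_j(S_j)\le K^{-2}$. Both claims follow, using $|g_j|\le f_j$ for the second.

The first sentence of (ii) follows from (a) and \eqref{eq:means}. For the second, no prefix longer than $h$ is planned. Hence each set $\{i:\tau_i\ge t\}$ has the same density in $B_j$ as in $B_b$, up to $K^{-4}$, whenever $j\ge b$. Integrating over level sets, every nondecreasing function of $\tau_i$ with values in $[0,K^2]$ has the same average on $B_j$ as on $B_b$, up to $K^{-2}$. Apply this to the expectations in (a), computed by \eqref{eq:means}. When $\gamma=2$, write $t/(1+t)^2$ as the difference of the nondecreasing functions $t/(1+t)$ and $t^2/(1+t)^2$.

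For (iii) we build a competing feasible set. Keep $I_1,\dots,I_h$, so that $B_b$ is unchanged. Choose a new list $I_{h+1}$ such that no planned prefix begins with $(I_1,\dots,I_{h+1})$. This is possible because $n^{m_{h+1}}>Kn^2$. Then take $j=b,\dots,K$ in turn. The new block $B_j$ is already determined. If $j$ is open in $x'$, serve the new set $V_j(x'_j-1)$ and let $I_j$ contain it, which (c) permits. Otherwise choose $I_j$ arbitrarily. The new path has no planned prefix longer than $h$, so the proof of (ii) applies to it, with the same functions $u_j$. We obtain a feasible set of survivors of value at least $\sum_ju_j(x'_j-1)-O(1/K)$. The set $S$ is worth at least as much.
\end{proof}

\begin{lemma}\label{lem:esp}
In the regular version of Example~\ref{eg:main}, $\ESPREV\le8$ for large $K$.
\end{lemma}
\begin{proof}
We always have $\phi(S)\le n\le e^{K^2}$. It therefore suffices to show that $\phi(S)\le7+o(1)$ on the event of Lemma~\ref{lem:structure}.

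Let $x$ be the profile of $S$. For $j\ge b$, let $w_j$ be the fraction of buyers in $B_b$ with $t_{ij}\ge K^{-2}$, and put $w_{K+1}=0$. This sequence is nonincreasing. Let $U$ be the sum of $w_j$ over the open levels $j\ge b$. Since $g_j\ge0$ and $S_j\subseteq V_j(\infty)$, parts (i) and (ii) give
\[
\phi(S)\le1+U+o(1).
\]
We show that $U\le6$, because otherwise some decoy would have larger welfare than $S$.

Here $\Psi(t)=\ln(1+t)$. Write $\bar u_j=u_j/\ln K$. For $0\le y\le y'$ we have
\begin{equation}\label{eq:up}
\bar u_j(y)\le(y+1)w_j+K^{-2},\qquad \bar u_j(y')-\bar u_j(y)\le(y'-y)w_j .
\end{equation}
A buyer counted in $w_{j+1}$ has $t_{ij}\ge K^{e_j}$. So if also $y'\le e_j$, then
\begin{equation}\label{eq:down}
\bar u_j(y')\ge y'w_{j+1},\qquad \bar u_j(y')-\bar u_j(y)\ge(y'-y-1)w_{j+1}.
\end{equation}
Each member of $S_j\setminus V_j(x_j+2)$ has $f_j\le1/(k_jK^{x_j+2})$, and there are at most $k_jK^{x_j}$ of them. By (ii), each open level therefore satisfies
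\begin{equation}\label{eq:level}
\frac{f_j(S_j)}{\ln K}\le x_j+3,\qquad\text{and}\qquad\frac{f_j(S_j)}{\ln K}\le\bar u_j(x_j+2)+O(K^{-2})\quad\text{if }j\ge b .
\end{equation}

\emph{Case 1: $x$ is the plain profile.} By (i), \eqref{eq:up} and \eqref{eq:level}, $v(S)/\ln K\le4+4U+o(1)$. Compare with the profile $x'$ of decoy $b$. At each of its open levels $p<K$ we have $x'_p-1\ge9(p^+-p)$, so \eqref{eq:down} gives
\[
\bar u_p(x'_p-1)\ge9(p^+-p)w_{p+1}\ge9(w_{p+1}+\dots+w_{p^+}).
\]
The intervals $(p,p^+]$ partition $(b,K]$. By (iii), $v(S)/\ln K\ge9(U-1)-o(1)$. Hence $U\le3$.

\emph{Case 2: $x$ is a decoy.} Let $p_0<p_1<\dots<p_r=K$ be its open levels that are at least $b-1$. Write $E_s=e_{p_s}$, and for $s\ge1$ write $\omega_s=w_{p_s}$. Let $U'=\sum_{s\ge1}\omega_s$, so that $U\le1+U'$. We have $x_{p_0}\le E_0$, and $x_{p_s}=E_s/4$ for $s\ge1$. By (i) and \eqref{eq:level},
\[
\frac{v(S)}{\ln K}\le E_0+3+\sum_{s\ge1}\bar u_{p_s}(E_s/4+2)+o(1).
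\]
For $1\le t<r$, part (iii) applied to decoy $p_t$ gives
\[
\frac{v(S)}{\ln K}\ge\bar u_{p_t}(E_t-1)+\sum_{s>t}\bar u_{p_s}(E_s/4-1)-o(1).
\]
Combine the two bounds. Use \eqref{eq:up} for $s\ne t$, and use \eqref{eq:down} with $w_{p_t+1}\ge\omega_{t+1}$ for $s=t$. This yields
\[
\Big(\frac34E_t-4\Big)\omega_{t+1}\le E_0+4+3U'+\frac14\sum_{1\le s<t}E_s\omega_s .
\]
Recall that $E_0\ge40$ and $E_{s+1}\ge2E_s$. Dividing by $E_t$ and summing over $t$, we get
\[
0.7\,(U'-1)\le\frac{E_0+4+3U'}{E_0}+\frac{U'}4\le1.1+0.325\,U'.
\]
So $U'\le4.8$ and $U\le6$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all large $n$, there is a downward-closed environment with at most $n$ i.i.d.\ regular buyers in which
\[
\frac{\ESPREV}{\OPT}=O\Big(\frac{(\log\log n)^2}{\log n}\Big).
\]
\end{theorem}
\begin{proof}
In the regular version, $\sum_je_j=20K(\log_2K+2)$. By \eqref{eq:size}, the number of buyers is $\exp(\Theta(K\log^2K))$. The largest power of two for which this is at most $n$ is $K=\Theta(\log n/(\log\log n)^2)$. By Lemmas~\ref{lem:mye} and~\ref{lem:esp}, the ratio is at most $72/K$.
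\end{proof}

\subsection{Upper bound without regularity}
Without regularity the revenue curve can fall between consecutive levels, and decoys are unnecessary.

\begin{theorem}\label{thm:irregular}
For all large $n$, there is a downward-closed environment with at most $n$ i.i.d.\ irregular buyers in which $\ESPREV/\OPT=O(\log\log n/\log n)$.
\end{theorem}
\begin{proof}
The irregular version has $\exp(\Theta(K\log K))$ buyers. As before, it suffices to show that $\phi(S)=O(1)$ on the event of Lemma~\ref{lem:structure}.

Now $\Psi(t)=t/(1+t)$, so $u_j(2)\ge u_j(\infty)-K^{-2}$. Write $V_j=V_j(\infty)$. Parts (ii) and (iii) give $v(S)\ge\sum_{j\ge b}f_j(V_j)-o(1)$. Parts (i) and (ii) give $v(S)\le1+\sum_{j\ge b}f_j(S_j)+o(1)$. Hence $\sum_{j\ge b}f_j(V_j\setminus S_j)\le1+o(1)$. Since $|g_j|\le f_j$,
\[
\phi(S)\le f_{b-1}(V_{b-1})+\sum_{j\ge b}\big(g_j(V_j)+f_j(V_j\setminus S_j)\big)+o(1)\le2+\Big\langle\sum_{j\ge b}\frac{t_{ij}}{(1+t_{ij})^2}\Big\rangle+o(1).
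\]
Each term of the inner sum is at most $\min(t_{ij},1/t_{ij})$, and $t_{i,j+1}\le t_{ij}/M^2$. So the inner sum is $O(1)$ for every $i$.
\end{proof}

\subsection{Upper bounds on ASP and SPM approximation factors}
Much smaller examples suffice for the two simpler mechanisms.

\begin{proposition}\label{prop:asp}
Over downward-closed environments with at most $n$ i.i.d.\ regular buyers, the worst-case fraction of \OPT\ is $O(1/\log n)$ for \asp\ and $O(\log\log n/\log n)$ for \spm.
\end{proposition}
\begin{proof}
For \asp, take disjoint groups $A$ and $B$ of sizes $N=m^3$ and $m^2$, with $m\to\infty$. The feasible sets are the subsets of $B$, and the subsets of $A$ of size at most $m$. Let $v(q)=1/(Nq+1)+\eps$, where $\eps=(\ln m)/(4m^2)$. Then $\phi(q)=(Nq+1)^{-2}+\eps$ is decreasing. Selling to all of $B$ at price $\eps$ shows that $\OPT\ge(\ln m)/4$.

Let $S$ be the winning set under an anonymous reserve of quantile $\tau$. We have $\E\,\phi(S)\le1+o(1)+\eps\,\E|S|$. If $\tau\le m/N$, then $\E|S|\le2m$. Otherwise all buyers of $A$ with $Q_i\le m/(2N)$ survive. Their sum of $1/(NQ_i+1)$ has mean at least $\ln(m/2)$ and variance at most $1$. By Chebyshev's inequality, with probability $1-O(1/\ln^2m)$ they number at most $m$ and are worth more than $(\ln m)/2$. By Markov's inequality, $v(B)\le(\ln m)/4+1$ with probability $1-O((\ln m)/m)$. When both events occur, $S\subseteq A$. So $\E|S|=O(m^2/\ln^2m)$ for every $\tau$, and $\ASPREV\le1+o(1)$.

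For \spm, we follow \citet{BIK07} and \citet{CHMS10}. Take $m^m$ disjoint groups of size $m$, and let a set be feasible if it lies within one group. Let $v(q)=1/(mq+1)$, so that $\phi(q)=(mq+1)^{-2}$. With probability at least $1-1/e$, some group has all its quantiles below $1/m$. Hence $\OPT=\Omega(m)$. The first sale of an \spm\ earns at most $1$. After it, fewer than $m$ buyers can still be served, and each yields at most $\max_qR(q)\le1/m$ in expectation. So every \spm\ earns at most $2$.
\end{proof}

\section{Lower bound on ESP approximation factor}
The proof matches the example in two steps, each worth a factor of $\log\log n$. Excluding buyers at random creates revenue unless welfare shrinks nearly in proportion, and under regularity this forces any decoy to use a long, nearly flat stretch of the revenue curve. There is not enough room for such stretches everywhere. To exploit this, we must be able to study one range of values without interference from higher ones. The following lemma, which holds for non-identical distributions, makes that possible. Throughout, $n$ is larger than an absolute constant and $\Gamma=(\ln n)^5$.

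\begin{lemma}\label{lem:absorb}
Let $\cF$ be downward-closed, and let $Y_1,\dots,Y_n\in[0,2]$ be independent with $\E\max_{S\in\cF}\sum_{i\in S}Y_i\le12\ln n$. For $a>0$ define
\[
L=\E\max_{S\in\cF}\sum_{i\in S}Y_i\one[Y_i\le a],\qquad H(A)=\sum_{i\in A}\E\big[Y_i\one[Y_i>\Gamma a]\big].
\]
Then there is a set $A\subseteq[n]$ such that
\[
\E\max_{S\in\cF,\,S\subseteq A}\ \sum_{i\in S}Y_i\ \ge\ H(A)+\frac L2-1 .
\]
\end{lemma}
\begin{proof}
If $\Gamma a\ge2$, take $A=[n]$. So assume $a<2/\Gamma$. Call $i$ \emph{heavy} if $Y_i>\Gamma a$, and put $y_i=Y_i\one[Y_i\le a]$. For $A\subseteq[n]$ and $T\in\cF$, let
\[
G_{A,T}(y)=\max\Big\{\sum_{i\in S}y_i:\ S\subseteq A,\ S\cup T\in\cF\Big\},\qquad Z(A,T)=\E\,e^{G_{A,T}(y)/a}.
\]
Set $Z(A,T)=0$ if $T\notin\cF$. A maximizing set either omits $i$ or contains it, so
\begin{equation}\label{eq:delcon}
Z(A,T)\le Z(A\setminus\{i\},T)+Z(A,T\cup\{i\}).
\end{equation}
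The nonnegative function $\xi=G_{A,T}/a$ is self-bounding: setting one coordinate to zero lowers it by an amount in $[0,1]$, and these amounts sum to at most $\xi$. For a self-bounding function of independent variables, \citet{BLM00} prove that $\ln\E e^{t(\xi-\E\xi)}\le(e^t-t-1)\E\xi$. Taking $t=1$ gives
\begin{equation}\label{eq:selfb}
a\ln Z(A,T)\le2\,\E\,G_{A,T}(y).
\end{equation}

Let $\eta=1/\ln(1+2n)$. Choose $A\subseteq[n]$ and $T\in\cF$ to maximize
\[
\Phi(A,T)=a\ln Z(A,T)-\eta\ln(1+H(A)),
\]
and write $H=H(A)$. Comparing with $([n],\emptyset)$ and using Jensen's inequality, we get $a\ln Z(A,T)\ge L-1$.

\emph{Adding the heavy buyers.} Let $s=\min\{1,24(\ln n)/H\}$, and \emph{mark} each heavy buyer independently with probability $s$. The number $N$ of marked buyers in $A$ satisfies $a\,\E N\le sH/\Gamma$. Starting from $(A',T')=(A,T)$, process the buyers $i\in A$ in a fixed order:
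\begin{itemize}
\item if $Z(A',T'\cup\{i\})<Z(A',T')/(n+1)$, delete $i$ from $A'$;
\item otherwise keep $i$ in $A'$, and add him to $T'$ if he is marked.
\end{itemize}
Here $Z$ is the deterministic function defined above. The set $T'$ stays feasible. By \eqref{eq:delcon}, a deletion multiplies $Z$ by at least $n/(n+1)$. An addition multiplies it by at least $1/(n+1)$. So the final pair satisfies
\begin{equation}\label{eq:loss}
a\ln Z(A,T)-a\,\E\ln Z(A',T')\le a+a\ln(n+1)\,\E N=:\delta,\qquad\delta=O(\ln^{-3}n).
\end{equation}
By maximality, $\Phi(A',T')\le\Phi(A,T)$ always. Hence
\[
\E\,\frac{H-H(A')}{1+H}\le\E\ln\frac{1+H}{1+H(A')}\le\frac\delta\eta .
\]
Let $J\subseteq T'$ be the set of marked buyers in the final $A'$. Whether $i$ is kept depends only on the marks of earlier buyers. Therefore
\begin{equation}\label{eq:heavy}
\E\sum_{i\in J}Y_i=s\,\E H(A')\ge sH-(1+sH)\delta/\eta=sH-o(1).
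\end{equation}
Since $J$ is feasible, the left side is at most $12\ln n$. So $sH<24\ln n$, which means that $s=1$. Thus every heavy buyer is marked.

\emph{Keeping the low values.} The pair $(A',T')$ is a function of the set of heavy buyers. Form $y'$ from $y$ by redrawing each heavy coordinate independently from the law of $y_i$ given that $i$ is not heavy (use $0$ if $i$ is always heavy). Then $y'$ is independent of the set of heavy buyers, has independent coordinates, and stochastically dominates $y$. On $A$ it differs from $y$ in at most $N$ coordinates. By \eqref{eq:selfb} and \eqref{eq:loss},
\[
\E\,G_{A',T'}(y)\ge\E\,G_{A',T'}(y')-a\,\E N\ge\frac a2\,\E\ln Z(A',T')-o(1)\ge\frac{L-1}2-o(1).
\]
Let $S$ attain $G_{A',T'}(y)$. The set $S\cup J$ is a feasible subset of $A$, and $y$ vanishes on $J$. Its value is thus at least $G_{A',T'}(y)+\sum_{i\in J}Y_i$. Adding \eqref{eq:heavy} to the last display proves the lemma.
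\end{proof}

Now let the buyers be i.i.d.\ and regular. An \emph{invitation auction} is an \esp\ with a common reserve on some set $A$ and infinite reserves elsewhere. Scale the values so that the supremum of the revenues of invitation auctions is $1$. The anonymous reserve $v(q)$ earns at least $v(q)(1-(1-q)^n)\ge nR(q)/(1+nq)$, so
\begin{equation}\label{eq:top}
nR(q)\le1+nq .
\end{equation}
In particular $v(1/n)\le2$. Let $q^*$ be the smallest maximizer of $R$. If $q^*\le2/n$, then $\OPT\le nR(q^*)\le3$. We assume from now on that $q^*>2/n$.

In the \emph{truncated market}, the quantiles are independent and uniform on $[1/n,1]$. This is the original market conditioned on an event of probability at least $1/4$. Payments are nonnegative, so every invitation auction earns at most $4$ in it. Fix $\beta\in[1/n,q^*]$. Let $W_\theta(A)$ be the expected welfare in the truncated market when the reserve is $v(\beta)$ and each buyer of $A$ is invited independently with probability $\theta$.

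\begin{lemma}\label{lem:thin}
For all $A$ and all $\theta\in(0,1]$, $W_\theta(A)\le\theta W_1(A)+4$.
\end{lemma}
\begin{proof}
Fix the values, and let $\opt(B)$ be the maximum welfare of the survivors in $B$. When $B$ is invited, the revenue is at least the sum of the VCG payments, which equals
\[
\opt(B)-\sum_{i\in B}\big(\opt(B)-\opt(B\setminus\{i\})\big).
\]
Over the values and the random invitations, the first term has expectation $W_\theta$ and the sum has expectation $\theta\,dW_\theta/d\theta$. So $W_\theta-\theta\,dW_\theta/d\theta\le4$, that is, $\frac d{d\theta}(W_\theta/\theta)\ge-4/\theta^2$. Integrate from $\theta$ to $1$.
\end{proof}

We also need an upper bound on $W_1(A)$. In the truncated market with $A$ invited, buyer $i\in A$ wins when $Q_i$ is below a threshold $T_i\in[1/n,\beta]$ determined by the others, and then pays $v(T_i)$. Given $T_i$, his expected payment is at least $(T_i-1/n)v(T_i)\ge R(T_i)-2/n$. Since $Q_i$ has density at most $2$,
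\begin{equation}\label{eq:thresholds}
\sum_{i\in A}\E R(T_i)\le6,\qquad W_1(A)\le2\sum_{i\in A}\E\int_{1/n}^{T_i}\frac{R(q)}q\,dq\le12\ln n .
\end{equation}
The last step uses that $R$ increases on $[0,q^*]$.

Next we divide \OPT\ into pieces. Choose $s_0<s_1<\dots<s_m=q^*$ with $R(s_t)=2R(s_{t-1})$ and $s_0\le2/n<s_1$. The \emph{gaps} $\Delta_t=\ln(s_{t+1}/s_t)$, for $1\le t<m$, sum to at most $\ln n$. A large gap is a long, nearly flat stretch of the revenue curve. Let the optimal auction break ties by a fixed order on $\cF$, and put
\[
X(q)=\sum_i\Pr[\text{the optimal auction serves }i\mid Q_i=q],\qquad z_t=R(s_t)X(s_t).
\]
The function $X$ is nonincreasing and at most $n$. Using \eqref{eq:top},
\begin{equation}\label{eq:pieces}
\OPT\le\int_0^{q^*}\phi(q)X(q)\,dq\le nR(s_1)+\sum_{t=1}^{m-1}\big(R(s_{t+1})-R(s_t)\big)X(s_t)\le6+\sum_{t=1}^mz_t .
\end{equation}

\begin{lemma}\label{lem:window}
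Let $1\le c\le d\le m$ and $\ell\ge0$, and suppose that $\Delta_t\le\ell$ for $c\le t<d$. If $\theta\in(0,1]$ and $s_d\le\theta q^*$, then
\[
\sum_{t=c}^dz_t=O\Big(\frac{1/\theta+\ell+\ln\ln n}{\ln(2/\theta)}\Big).
\]
\end{lemma}
\begin{proof}
Let $\alpha=s_c/2>1/n$, $\beta=s_d/\theta\le q^*$ and $a=v(\alpha)$. In the truncated market, invite each buyer with probability $\theta$. Let $Y_i=v(Q_i)$ if $i$ is invited and $Q_i\le\beta$, and let $Y_i=0$ otherwise. By \eqref{eq:top} and \eqref{eq:thresholds}, Lemma~\ref{lem:absorb} applies. It gives a set $A$ with
\[
W_\theta(A)\ge\theta H_1+\frac L2-1,\qquad\text{where }H_1=\sum_{i\in A}\E\big[v(Q_i)\one[v(Q_i)>\Gamma a]\big].
\]
Together with Lemma~\ref{lem:thin}, this gives
\begin{equation}\label{eq:key}
\frac L2\le5+\theta\big(W_1(A)-H_1\big).
\end{equation}

\emph{A lower bound on $L$.} Generate the market from independent uniform variables $U_i$ on $(0,1]$. Invite $i$ if $U_i\le\theta$. Set $Q_i=U_i/\theta$ if $U_i\in[\theta/n,\theta]$, and otherwise draw $Q_i$ afresh from $[1/n,1]$. This produces the correct distribution. Consider the feasible set that the optimal auction would serve on the quantiles $(U_1,\dots,U_n)$. Counting only its members with $U_i/\theta\in[\alpha,\beta]$, we get
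\[
L\ge\theta\int_\alpha^\beta\frac{R(q)}q\,X(\theta q)\,dq .
\]
By concavity, $R(s_t/2)\ge R(s_t)/2\ge\frac14\sum_{t'\le t}R(s_{t'})$. So for all $q\le q^*$,
\[
R(q)\ge\frac14\sum_{t=c}^dR(s_t)\one[q\ge s_t/2].
\]
Integrate the $t$-th term over $[s_t/2,s_t/\theta]$ only. There $X(\theta q)\ge X(s_t)$, so
\begin{equation}\label{eq:L}
L\ge\frac\theta4\ln\Big(\frac2\theta\Big)\sum_{t=c}^dz_t .
\end{equation}

\emph{An upper bound on $W_1(A)-H_1$.} Winners with values above $\Gamma a$ contribute at most $H_1$ to $W_1(A)$. Hence
\[
W_1(A)-H_1\le2\sum_{i\in A}\E\int_0^{T_i}\min\{v(q),\Gamma a\}\,dq .
\]
Fix $T\le\beta$ and split $[0,T]$ into three parts.
\begin{itemize}
\item Let $u=\min(T,\alpha)$. The integrand is at most $\Gamma v(u)$ on $[0,u/\Gamma]$ and at most $R(u)/q$ on $[u/\Gamma,u]$. So $[0,u]$ contributes at most $R(T)(1+\ln\Gamma)$.
\item The portions in $[\alpha,s_c]$ and $[s_d,\beta]$ together contribute at most $R(T)\ln(2/\theta)$.
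\item For $c\le t<d$ with $s_t<T$, the portion in $[s_t,s_{t+1}]$ contributes at most $\ell R(\min(T,s_{t+1}))$. As the $R(s_t)$ double, these contributions sum to at most $3\ell R(T)$.
\end{itemize}
By \eqref{eq:thresholds}, $W_1(A)-H_1\le12\big(1+\ln\Gamma+\ln(2/\theta)+3\ell\big)$. Substitute this and \eqref{eq:L} into \eqref{eq:key}, and use $\ln(2/\theta)\le1/\theta$.
\end{proof}

\begin{theorem}\label{thm:lower}
In every downward-closed environment with $n\ge3$ i.i.d.\ regular buyers,
\[
\frac{\ESPREV}{\OPT}=\Omega\Big(\frac{(\log\log n)^2}{\log n}\Big).
\]
The implied constant is absolute, and an invitation auction achieves the bound.
\end{theorem}
\begin{proof}
Inviting one buyer at the monopoly price earns at least $\OPT/n$, which covers bounded $n$. Otherwise put $\lambda=\ln n$. By \eqref{eq:pieces}, we must show that $\sum_tz_t=O(\lambda/\ln^2\lambda)$.

The indices $t\ge1$ with $s_t>q^*/\sqrt\lambda$ form an interval whose gaps are at most $\ln\lambda$. By Lemma~\ref{lem:window} with $\theta=1$, they contribute $O(\ln\lambda)$.

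List the gaps between the remaining indices as $\ell_1\ge\ell_2\ge\cdots$, padded with zeros. They sum to at most $\lambda$, while $\sum_{h\le\lambda^{1/4}}1/h\ge\frac14\ln\lambda$. So some $h\le\lambda^{1/4}$ satisfies $h\ell_h\le4\lambda/\ln\lambda$. Cut at the $h-1$ largest gaps. This leaves at most $h$ intervals of indices, all of whose gaps are at most $\ell_h$. Apply Lemma~\ref{lem:window} to each of them with $\theta=1/\sqrt\lambda$. Their total contribution is
\[
O\Big(h\cdot\frac{\sqrt\lambda+\ell_h}{\ln\lambda}\Big)=O\Big(\lambda^{3/4}+\frac{\lambda}{\ln^2\lambda}\Big)=O\Big(\frac\lambda{\ln^2\lambda}\Big).\qedhere
\]
\end{proof}

\subsection{Lower bound without regularity}\label{sec:general}
For completeness we prove a logarithmic guarantee. It combines two standard steps: treating very large values separately, and grouping the others by powers of two.

\begin{proposition}\label{prop:log}
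In every downward-closed environment with $n$ independent buyers, $\OPT\le(4\lceil\log_2n\rceil+6)\,\ESPREV$. If the buyers are i.i.d., the same holds with \ASPREV\ in place of \ESPREV.
\end{proposition}
\begin{proof}
Write $v_i$ for the value of buyer $i$. Scale so that \ESPREV\ (in the i.i.d.\ case, \ASPREV) equals $1$. The anonymous reserve $2$ shows that the event $\mathcal E$ that all values are below $2$ has probability at least $1/2$. Under reserves $r_i\ge2$, buyer $i$ pays $r_i$ whenever $v_i\ge r_i$ and all other values are below $2$. Hence
\[
\sum_i\sup_{r\ge2}\,r\Pr[v_i\ge r]\le2 .
\]
In the i.i.d.\ case, equal reserves suffice for this conclusion.

The optimal auction offers each buyer a price determined by the other bids. Prices of at least $2$ therefore yield at most $2$ in total. Lower prices paid by buyers with $v_i\ge2$ also yield at most $2$. Define $C(p)=\max_{S\in\cF}\sum_{i\in S}v_i\one[p\le v_i<2]$. Then
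\[
\OPT\le4+\E\,C(0)\le4+\E[C(0)\mid\mathcal E],
\]
because conditioning on $\mathcal E$ stochastically increases each $v_i\one[v_i<2]$ and preserves independence.

On $\mathcal E$, the anonymous reserve $p$ serves a set $S$ of value $C(p)$ and earns at least $p|S|$. Dropping the members of $S$ with values below $2p$ shows that $C(p)-C(2p)\le2p|S|$. So $\E[C(p)-C(2p)\mid\mathcal E]\le4$. Sum this over $p=2^{1-j}$ for $1\le j\le\lceil\log_2n\rceil$. The values below the last of these prices add at most $2$.
\end{proof}

\end{document}
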